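# THE PRICE OF A SMALL SCALE PARAMETER IN ONLINE PAIRWISE REGRESSION LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen and Sheng built pairwise Mercer kernels from Jacobi polynomials, analysed a regularized online pairwise algorithm with a pseudo-Huber loss of scale $\sigma$, and proposed to accelerate it by decreasing $\sigma$. We show that a small $\sigma$ has a cost, and we measure it. We take a uniform input on $[-1,1]$ and labels in $[0,1]$ whose conditional law is a polynomial of fixed degree in the input. The step sizes are $t^{-\theta}/\lambda$, with a mild restriction on the last step. The error is the worst-case excess generalization error after optimal tuning, divided by $\sigma$.

For $0<a<1/2$, some fixed pairwise Mercer kernel gives the bound $O(\sigma^{-b}T^{-a})$ if and only if $b\ge0$ and $b>10a-4$. Thus no kernel attains $T^{-2/5}$ uniformly in $\sigma$, while Jacobi kernels attain every smaller exponent. For antisymmetric Jacobi kernels with geometric coefficients and small $\sigma$, the error is $(\log T)^{-2}T^{-\Theta(\sigma^3)}$ up to constant factors.

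*Mathematics Subject Classification.* Primary: 41A25, 68Q32; Secondary: 41A10.

*Key words and phrases.* Online pairwise learning, pseudo-Huber loss, lower bound, Jacobi polynomials, approximation error.

## 1. Introduction

Error bounds for kernel algorithms usually estimate the sample error and assume a rate for the approximation error. When the loss contains a parameter, this can hide the parameter's main effect. We study this effect for the algorithm of Wang, Chen and Sheng [16].

### 1.1. Online pairwise learning algorithms

Let $z_t=(x_t,y_t)$ be independent samples from a distribution $\rho$ on $X\times Y$. Let $K$ be a pairwise Mercer kernel, that is, a continuous positive semidefinite kernel on $X^2\times X^2$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $\kappa^2=\sup_uK(u,u)$. For $0<\sigma\le1$ put
$$V_\sigma(r)=\sigma^2\big(\sqrt{1+(r/\sigma)^2}-1\big),\qquad \mathcal E_\sigma(f)=\iint V_\sigma\big(f(x,x')-y+y'\big)\,d\rho\,d\rho .$$
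This is the pseudo-Huber loss, called the quadratic loss in [16]. With the reducing function $y-y'$, the algorithm of [16] is $f_1=f_2=0$ and
$$f_{t+1}=f_t-\eta_t\Big(\frac1{t-1}\sum_{j<t}V_\sigma'\big(f_t(x_t,x_j)-y_t+y_j\big)K_{(x_t,x_j)}+\lambda f_t\Big),\qquad \eta_t=\frac{t^{-\theta}}{\lambda}. \tag{1.1}$$

Averaged iterates of online pairwise algorithms were studied in [6, 17], and last iterates in [2, 3, 5, 9, 15, 19]. These works give upper bounds. Their rates for the excess error require a hypothesis on the target function or on the approximation error.

### 1.2. The scale parameter and the approximation error

Let $f_\sigma$ minimize $\mathcal E_\sigma$ over all measurable functions, and let
$$\mathcal K(f_\sigma,\lambda)=\inf_{g\in\mathcal H_K}\Big(\mathcal E_\sigma(g)-\mathcal E_\sigma(f_\sigma)+\frac\lambda2\|g\|_K^2\Big).$$
In [16], $f_\sigma$ is a minimizer over $\mathcal H_K$, which need not exist. For the Jacobi kernels below, the two infima of $\mathcal E_\sigma$ agree. Theorem 4.3 and inequality (5.48) of [16] give, for $\theta=1$,
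$$\mathbb E\,\mathcal E_\sigma(f_{T+1})-\mathcal E_\sigma(f_\sigma)\le\frac{C\sigma^{3/2}}{\lambda T^{1/4}}+\mathcal K(f_\sigma,\lambda). \tag{1.2}$$
The authors conclude that letting $\sigma$ decrease with $\lambda$ improves the learning rate.

For bounded labels, however, even the zero function has error $O(\sigma)$. A comparison between scales must therefore divide by $\sigma$. Moreover, $f_\sigma$ becomes harder to approximate as $\sigma$ decreases. We quantify this second effect from above and below, with no hypothesis on $\mathcal K$, for distributions whose least squares target is a polynomial.

The closest lower bounds we know concern approximation in $L^2$. Smale and Zhou [12] showed that analytic kernels approximate targets of finite smoothness at logarithmic rates. Barron [1] and Wu and Long [18] bounded all linear methods at once by averaging over a family of targets, and [18] also treats the steepness of a smooth activation function. We use this averaging idea in Lemma 5.5.

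In pairwise learning, Lei and Shi [8] bound the approximation error of Gaussian kernels from above for the hinge and square losses. Thérézien et al. [14] prove fast rates for pairwise quantile regression when the conditional density is bounded below near the quantile. Our hard distributions have little or no mass there. None of these works gives the dependence on $\sigma$ found here.

Section 2 describes the kernels and distributions, and Section 3 normalizes the algorithm. The results are stated in Section 4 and proved in Section 5.

Throughout, $T\ge4$. The letters $c,C$ denote positive constants. They may depend on the kernel, on fixed exponents and on the degree $m$ below, but not on $T,n,\sigma,\lambda,\theta$ or $\rho$. We write $A\asymp B$ for $cB\le A\le CB$.

## 2. Pairwise Mercer kernels and distributions

Take $X=[-1,1]$, $Y=[0,1]$ and $u=(x,x')$. The symbols $du$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to the uniform probability measure on $X^2$. Let $\Pi_n$ be the polynomials of degree at most $n$ in each variable.

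### 2.1. Antisymmetric Jacobi kernels

Let $Q_n$ be the orthonormal polynomials of a Jacobi weight on $X$. Up to indexing, the antisymmetric kernel of [16, Section 2.2] is
$$K(u,u')=\sum_{n\ge1}\lambda_n\sum_{k<n}A_{n,k}(u)A_{n,k}(u'),\qquad A_{n,k}(u)=\frac{Q_n(x)Q_k(x')-Q_k(x)Q_n(x')}{\sqrt2}.$$
Its norm is $\|\sum g_{n,k}A_{n,k}\|_K^2=\sum g_{n,k}^2/\lambda_n$. We use two families.

(1) *Geometric Jacobi kernels* have any Jacobi weight and $\lambda_n=q^n$ with $0<q<1$. The series converges uniformly because $\|Q_n\|_\infty$ grows at most polynomially [13, Theorem 7.32.1].

(2) *Chebyshev kernels of order $s>1$* have the weight $(1-x^2)^{-1/2}$ and $\lambda_n=n^{-2s}$. The series converges uniformly because the $Q_n$ are uniformly bounded.

### 2.2. Polynomial conditional distributions

Fix $m\ge1$. Let $\mathcal P$ consist of all $\rho$ with uniform marginal on $X$ and
$$\rho(\cdot\mid x)=\sum_{i=0}^m x^i\nu_i$$
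for some signed measures $\nu_i$ on $Y$. By Lagrange interpolation, the $\nu_i$ have total variation at most $C$. Hence the conditional law $\nu_u$ of $y-y'$ is a polynomial in $u$ whose coefficients have total variation at most $C$.

All our lower bounds use degree one, that is, mixtures of two fixed laws with weights $(1\pm x)/2$. For such a mixture the least squares target is a multiple of $x-x'$.

## 3. The normalized algorithm

Put
$$\ell(r)=\frac{V_\sigma(r)}\sigma=\sqrt{\sigma^2+r^2}-\sigma,\qquad \psi=\ell',\qquad \Delta(f)=\frac{\mathcal E_\sigma(f)-\mathcal E_\sigma(f_\sigma)}\sigma .$$
Then $|\psi|\le1$ and $\psi'(r)=\sigma^2(\sigma^2+r^2)^{-3/2}$. The functional $\Delta$ is convex and 1-Lipschitz in $L^1$, and $\Delta(0)\le1$.

With $\mu=\lambda/\sigma$ and $\gamma_t=\sigma\eta_t$, the recursion (1.1) becomes
$$f_{t+1}=f_t-\gamma_t\big(G_t(f_t)+\mu f_t\big),\qquad G_t(f)=\frac1{t-1}\sum_{j<t}\psi\big(f(x_t,x_j)-y_t+y_j\big)K_{(x_t,x_j)} .$$
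Let $f^\mu$ minimize $F(f)=\Delta(f)+\frac\mu2\|f\|_K^2$, so that $F(f^\mu)=\mathcal K(f_\sigma,\lambda)/\sigma$. We have $\|G_t(f)\|_K\le\kappa$ and $\mu f^\mu=-\mathbb EG_t(f^\mu)$. For $0<\theta\le1$, induction therefore gives
$$\|f_t\|_K,\ \|f^\mu\|_K\le\kappa/\mu\le\kappa T\gamma_T,\qquad \|f_{t+1}-f_t\|_K\le2\kappa\gamma_t. \tag{3.1}$$

Call $(\lambda,\theta)\in(0,1]^2$ *admissible* if $\gamma_T\le1/\log T$. The sample error bounds of [16] are at least a constant times $\sigma/(\lambda^2T^\theta)$. When this ratio is at most one, $\gamma_T\le T^{-\theta/2}$, so the tuning is admissible for fixed $\theta$ and large $T$. We study
$$R_K(T,\sigma)=\inf_{(\lambda,\theta)\text{ admissible}}\ \sup_{\rho\in\mathcal P}\ \mathbb E\,\Delta(f_{T+1}).$$

Define
$$\Psi(u,v)=\int\psi(v-r)\,d\nu_u(r),\qquad D(u,v)=\int_{f_\sigma(u)}^v\Psi(u,v')\,dv',\qquad \chi(x,x')=x .$$
Then $\Delta(f)=\int D(u,f(u))\,du$.

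**Proposition 1.** *(i) The function $f_\sigma$ is smooth and antisymmetric, and $|f_\sigma|\le1$. For $|v|\le2$ we have $\partial_v\Psi\ge\sigma^2/32$. For all real $d$,*
$$D(u,f_\sigma(u)+d)\ge\frac{\sigma^2}{64}\min\{d^2,|d|\}. \tag{3.2}$$
*(ii) Let $\rho_*\in\mathcal P$ have labels in $\{0,1\}$ with $P(y=1\mid x)=(1+x)/2$. For $\rho_*$ we have $\langle f_\sigma,\chi\rangle>0$ and $\Delta(0)\ge c$.*

*Proof.* The value $f_\sigma(u)$ is the unique zero of the strictly increasing function $\Psi(u,\cdot)$. The law $\nu_u$ is supported in $[-1,1]$ and is reflected when $x$ and $x'$ are exchanged. Also $\psi'\ge\sigma^2/32$ on $[-3,3]$. The implicit function theorem and convexity now give (i).

For $\rho_*$, the function $\Psi$ is strictly decreasing in $x$. So $f_\sigma$ is strictly increasing in $x$, and $\langle f_\sigma,\chi\rangle>0$. Where $(1+x)(1-x')\ge3$, we have $\nu_u(\{1\})\ge3/4$. There $\Psi(u,\frac12)\le\frac14-\frac3{4\sqrt5}<0$, so $D(u,0)\ge c$. □

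## 4. The performance

### 4.1. Approximation errors

The first theorem describes best polynomial approximation, measured in excess generalization error. Put
$$E_n(\sigma)=\sup_{\rho\in\mathcal P}\inf_{p\in\Pi_n}\Delta(p).$$

**Theorem 4.1.** *There is $\sigma_0>0$ such that, for all $n\ge1$ and $0<\sigma\le\sigma_0$,*
$$c\,n^{-2}e^{-Cn\sigma^3}\le E_n(\sigma)\le C\,n^{-2}e^{-cn\sigma^3}.$$
*The upper bound holds for all $\sigma\in(0,1]$. It is achieved by antisymmetric polynomials with $\|p\|_\infty\le C$.*

### 4.2. Learning rates

The next theorem determines all bounds of the form $\sigma^{-b}T^{-a}$ with $a<1/2$, whatever the kernel.

**Theorem 4.2.** *Let $0<a<1/2$ and $b\in\mathbb R$. The following are equivalent.*

*(i) Some pairwise Mercer kernel $K$ satisfies $R_K(T,\sigma)\le C\sigma^{-b}T^{-a}$ for all $T\ge4$ and $\sigma\in(0,1]$.*

*(ii) $b\ge0$ and $b>10a-4$.*

*Under (ii), one can take $\theta=1$ and a Chebyshev kernel of order close to $1$.*

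For geometric coefficients, the scale enters the exponent of $T$.

**Theorem 4.3.** *Let $K$ be a geometric Jacobi kernel. There is $\sigma_1>0$ such that, for all $T\ge4$ and $0<\sigma\le\sigma_1$,*
$$c\,(\log T)^{-2}\,T^{-C\sigma^3}\le R_K(T,\sigma)\le C\,(\log T)^{-2}\,T^{-c\sigma^3}.$$
*For each fixed $A>0$, the lower bound also holds for $\sup_{\rho\in\mathcal P}\inf\{\Delta(g):\|g\|_K\le T^A\}$.*

We also decide when the decay assumption (4.2) of [16], in normalized form, can hold uniformly in $\sigma$.

**Corollary 1.** *Let $0<\beta\le1$. Some pairwise Mercer kernel satisfies*
$$\sup_{\rho\in\mathcal P}\mathcal K(f_\sigma,\lambda)/\sigma\le C(\lambda/\sigma)^\beta\quad\text{for all }0<\lambda\le\sigma\le1$$
*if and only if $\beta<2/3$.*

### 4.3. Further discussions

- The sample term in (1.2) has order $T^{-1/4}$ even before $\lambda$ is tuned. On $\mathcal P$, Theorem 4.2 gives every exponent below $2/5$ for the whole error, uniformly in $\sigma$. Exponents in $[2/5,1/2)$ cost a negative power of $\sigma$.

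- For a geometric Jacobi kernel, each fixed small $\sigma$ gives a polynomial rate, but no sequence $\sigma_T\to0$ does. If $\sigma_T=O((\log T)^{-1/3})$, the rate is exactly of order $(\log T)^{-2}$. This lower bound also covers batch and averaged estimators of polynomially bounded norm.

- The power $\sigma^3$ has two sources. The loss is singular at $\pm i\sigma$, and the slope of $f_\sigma$ can be of order $\sigma^{-2}$.

- The barrier $2/5$ belongs to the algorithm, and other estimators pass it. Let $k_m$ reproduce the polynomials of degree at most $m$ under the uniform law on $X$. Let $\widehat\Psi(u,v)$ be the average of $k_m(x,x_i)k_m(x',x_j)\psi(v-y_i+y_j)$ over $i\ne j$. This is a bounded $U$-statistic with mean $\Psi(u,v)$. If $\hat f(u)$ minimizes $\int_0^v\widehat\Psi$ over $|v|\le1$, then $D(u,\hat f(u))\le\int_{-1}^1|\widehat\Psi-\Psi|\,dv$. Hence $\mathbb E\Delta(\hat f)\le CT^{-1/2}$ uniformly in $\sigma$.

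- The hard distributions may depend on $T$ and $\sigma$. Theorem 4.2 does not cover $a\ge1/2$, other step size schedules, or kernels that vary with $T$ or $\sigma$. We do not determine the constant multiplying $\sigma^3$.

## 5. Proofs

### 5.1. Some lemmas

The first three lemmas adapt standard arguments; compare [5, 6, 16]. The passage to the last iterate in Lemma 5.3 is due to Shamir and Zhang [11].

**Lemma 5.1.** *For $0<\theta\le1$ and $t\ge1$,*
$$\mathbb E\|f_{t+1}-f^\mu\|_K^2\le16\kappa^2\mu^{-2}t^{-\theta}\le16\kappa^2t\gamma_t^2.$$

*Proof.* Let $d_t=f_t-f^\mu$, $e_t^2=\mu^2\kappa^{-2}\mathbb E\|d_t\|_K^2$ and $\alpha=t^{-\theta}$. For $t\ge2$,
$$d_{t+1}=(1-\alpha)d_t-\gamma_t\big(G_t(f_t)+\mu f^\mu\big).$$
Convexity gives $\langle d_t,G_t(f_t)\rangle_K\ge\langle d_t,G_t(f^\mu)\rangle_K$. The conditional mean of $G_t(f^\mu)+\mu f^\mu$ given $z_1,\dots,z_{t-1}$ is an average of $t-1$ independent centred vectors. Its second moment is at most $\kappa^2/(t-1)$. Using $1/(t-1)\le2\alpha$, we get
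$$e_{t+1}^2\le(1-\alpha)^2e_t^2+\frac{2\alpha(1-\alpha)e_t}{\sqrt{t-1}}+4\alpha^2\le(1-\alpha)\Big(1-\frac\alpha2\Big)e_t^2+8\alpha^2 .$$
Since $e_2\le1$ and $(1-\alpha)(t-1)^{-\theta}\le\alpha$, induction gives $e_{t+1}^2\le16\alpha$. □

**Lemma 5.2.** *Let $h(v,y,y')$ be 1-Lipschitz in $v$. Put $L_t(f)=\frac1{t-1}\sum_{j<t}\mathbb E_zh(f(x,x_j),y,y_j)$, $L(f)=\mathbb EL_t(f)$ and*
$$Z_t(r)=\sup_{\|f-f^\mu\|_K\le r}\big|(L_t-L)(f)-(L_t-L)(f^\mu)\big|.$$
*Then $\mathbb EZ_t(r)^2\le17\kappa^2r^2/(t-1)$.*

*Proof.* Symmetrize with random signs $\varepsilon_j$, move $\mathbb E_z$ outside the supremum, and apply the contraction inequality [7, Theorem 4.12]. This gives
$$\mathbb EZ_t(r)\le\frac{4r}{t-1}\mathbb E\Big\|\sum_{j<t}\varepsilon_jK_{(x,x_j)}\Big\|_K\le\frac{4\kappa r}{\sqrt{t-1}}.$$
Changing one sample changes $Z_t(r)$ by at most $2\kappa r/(t-1)$. By the Efron–Stein inequality, its variance is at most $\kappa^2r^2/(t-1)$. □

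**Lemma 5.3.** *If $\theta=1$, then $\mathbb E\Delta(f_{T+1})\le F(f^\mu)+C(\log T)^2/(\mu T)$.*

*Proof.* Run one extra step with an auxiliary sample. Let
$$\widehat F_t(f)=\frac1{t-1}\sum_{j<t}\ell\big(f(x_t,x_j)-y_t+y_j\big)+\frac\mu2\|f\|_K^2.$$
Strong convexity and (3.1) give, for every $g\in\mathcal H_K$,
$$\widehat F_t(f_t)-\widehat F_t(g)\le\frac\mu2\Big((t-1)\|f_t-g\|_K^2-t\|f_{t+1}-g\|_K^2\Big)+\frac{2\kappa^2}{\mu t}. \tag{5.1}$$
Put $a_t=\mathbb EF(f_t)-F(f^\mu)$, $t_0=\lceil(T+1)/2\rceil$ and $\epsilon=\log T/(\mu T)$.

Let $t_0\le i\le t\le T+1$, $N=\|f_i-f^\mu\|_K$ and $r=1/(\mu\sqrt T)$. By Lemma 5.1, $P(N>2^lr)\le C4^{-l}$. By (3.1), this probability vanishes for $l>C\log T$. Since $f_i$ is independent of $z_t$, Lemma 5.2 gives
$$\big|\mathbb E[\widehat F_t(f_i)-\widehat F_t(f^\mu)]-a_i\big|\le\mathbb EZ_t(r)+\sum_{l\ge0}\big(\mathbb EZ_t(2^{l+1}r)^2\,P(N>2^lr)\big)^{1/2}\le C\epsilon .$$

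Let $A_k$ be the mean of the last $k$ terms of $a_{t_0},\dots,a_{T+1}$. Summing (5.1) from $t_0$ with $g=f^\mu$ and using Lemma 5.1 gives $A_{T+2-t_0}\le C\epsilon$. Summing from $i=T+1-k$ with $g=f_i$ gives $A_{k+1}\le a_i+C\epsilon$. Since $kA_k=(k+1)A_{k+1}-a_i$, we get $A_k\le A_{k+1}+C\epsilon/k$. Hence $a_{T+1}=A_1\le C\epsilon\log T$. □

The next lemma bounds the error from below by the last step size, uniformly in $\sigma$.

**Lemma 5.4.** *Suppose $\chi$ is not orthogonal to $\mathcal H_K$ in $L^2$. Then there are $T_0$ and $\rho^\circ\in\mathcal P$ such that, under $\rho^\circ$,*
$$\mathbb E\Delta(f_{T+1})\ge c\gamma_T$$
*for all $T\ge T_0$, all $\sigma\in(0,1]$ and all admissible $(\lambda,\theta)$.*

*Proof.* Let $e=\int\chi(u)K_u\,du$. Then $\langle f,\chi\rangle=\langle f,e\rangle_K$ and $b_0:=\langle e,\chi\rangle=\|e\|_K^2>0$. Fix a small $\epsilon>0$ depending only on $K$. The constants $C$ in this proof do not depend on $\epsilon$.

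Under $\rho^\circ$, let $y$ be independent of $x$ and take the values $0,\frac12,1$ with probabilities $\epsilon,1-2\epsilon,\epsilon$. Then $y-y'$ is symmetric and vanishes with probability at least $1/2$. Thus $f_\sigma=f^\mu=0$, and Jensen's inequality gives
$$\Delta(f)\ge\tfrac12\ell(\|f\|_1). \tag{5.2}$$
Write $\gamma=\gamma_T$, and take $T_0$ so large that admissibility forces $\gamma\le\epsilon$. We may assume $\mathbb E\|f_{T+1}\|_1\le\epsilon$. Otherwise (5.2) and $\ell(r)\ge\sqrt{1+r^2}-1$ finish the proof.

Let $k=\lceil\epsilon\sigma/\gamma\rceil$ and $W=\{T-k+1,\dots,T\}$. Since $\sigma/\gamma=\lambda T^\theta\le T$,
$$k-1\le\epsilon\sigma/\gamma\le\epsilon T,\qquad k\gamma\le2\epsilon,\qquad \gamma\le\gamma_t\le2\gamma\quad(t\in W). \tag{5.3}$$
By (3.1), $\mathbb E\|f_t\|_1\le C\epsilon$ for $t\in W$. In Lemma 5.2 take $h=|v|$. Homogeneity gives $L_t(f)\le\|f\|_1+Z_t(1)\|f\|_K$. With Lemma 5.1 and the Cauchy–Schwarz inequality,
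$$\mathbb E\frac1{t-1}\sum_{j<t}|f_t(x_t,x_j)|\le C\epsilon+C\gamma\le C\epsilon\qquad(t\in W). \tag{5.4}$$

Fix $t\in W$. Run the algorithm twice, with $y_t$ replaced by $1$ and by $0$. Let $d_i$ be the first run's $i$-th iterate minus the second's. Then
$$d_{t+1}=\frac{\gamma_t}{t-1}\sum_{j<t}b_jK_{(x_t,x_j)},\qquad b_j=\psi\big(f_t(x_t,x_j)+y_j\big)-\psi\big(f_t(x_t,x_j)+y_j-1\big).$$
Since $0\le b_j\le2$ and $\psi'(r)\le1/|r|$,
$$|b_j-2\psi(\tfrac12)|\le2\cdot\mathbf 1\{y_j\ne\tfrac12\}+8|f_t(x_t,x_j)|.$$
Also $2\psi(\frac12)\ge\frac34$ and $\mathbb E[x_te(x_t,x_j)]=b_0$. So (5.4) gives
$$\mathbb E[x_t\langle d_{t+1},e\rangle_K]\ge\gamma_t\big(\tfrac34b_0-C\epsilon\big).$$

The map $G_i$ is $\kappa^2/\sigma$-Lipschitz, and $\mu\le1/\sigma$. Hence for $t<i\le T$,
$$\|d_{i+1}-d_i\|_K\le\gamma_i\Big(\frac{\kappa^2+1}\sigma\|d_i\|_K+\frac{2\kappa}{i-1}\Big).$$
As $\|d_{t+1}\|_K\le4\kappa\gamma$, Gronwall's inequality and (5.3) give $\|d_{T+1}-d_{t+1}\|_K\le C\epsilon\gamma$. For small $\epsilon$, therefore,
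$$\mathbb E[x_t\langle d_{T+1},e\rangle_K]\ge\gamma b_0/2 .$$

Put $\Phi=\langle f_{T+1},\chi\rangle$, $S=\frac1k\sum_{t\in W}x_t(2y_t-1)$ and $\zeta=\epsilon b_0/4\le1$. Integrating over $y_t$ in each term, the last display gives $\mathbb E[\Phi S]\ge2\zeta\gamma$. Moreover $|S|\le1$ and $\mathbb ES^2\le\epsilon/k\le\gamma/\sigma$.

For $|v|\le1$, the Cauchy–Schwarz inequality gives $\sqrt{\sigma^2+r^2}\ge vr+\sigma\sqrt{1-v^2}$. Hence $\ell(r)\ge vr-\sigma v^2$. Taking $v=\zeta S$ yields $\mathbb E\ell(\Phi)\ge\zeta^2\gamma$. Now apply (5.2) and $|\Phi|\le\|f_{T+1}\|_1$. □

**Lemma 5.5.** *Let $K$ be any pairwise Mercer kernel. There are $c_0>0$ and a function $\Lambda$, with $\Lambda(\sigma)\to\infty$ as $\sigma\to0$, with the following property. For each small $\sigma$ there is $\rho\in\mathcal P$ such that*
$$g\in\mathcal H_K,\quad\Delta(g)\le c_0\sigma^4\quad\Longrightarrow\quad\|g\|_K\ge\Lambda(\sigma)/\sigma .$$

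*Proof.* For $\zeta\in[0,0.1]^2$, let $y\in\{0,\frac12,1\}$ with
$$P(y=1\mid x)=0.4(1+x)+\zeta_1,\qquad P(y=0\mid x)=0.4(1-x)+\zeta_2 .$$
Use the coordinates $p=P(y=1\mid x)$ and $p'=P(y'=0\mid x')$. Their range contains $[0.1,0.8]^2$, and $\zeta$ acts on them by translation.

Put $h=18\sigma^2$. A point $v\in[\frac23,\frac56]$ has distance at least $\frac16$ from every atom of $\nu_u$. Hence $|\Psi(u,v)-(1-2pp')|\le h$. It follows that $f_\sigma\ge\frac56$ where $2pp'-1\ge h$, and $f_\sigma\le\frac23$ where $2pp'-1\le-h$.

Let $\phi=\mathbf 1_{[1,2]}-\mathbf 1_{[-2,-1]}$ and
$$\varphi(p,p')=\mathbf 1_{[0.65,0.75]}(p)\;\phi\Big(\frac{p'-1/(2p)}h\Big).$$
Write $\varphi_\zeta$ for $\varphi$ as a function of $u$. Its support has measure $H\asymp h$, and $\langle f_\sigma,\varphi_\zeta\rangle\ge H/12$. By (3.2) and $|d|\le\frac1{24}+24\min\{d^2,|d|\}$,
$$|\langle g-f_\sigma,\varphi_\zeta\rangle|\le H/24+C\sigma^{-2}\Delta(g).$$
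So for small $c_0$, the inequality $\Delta(g)\le c_0\sigma^4$ implies
$$\langle g,\varphi_\zeta\rangle\ge ch. \tag{5.5}$$

The Fourier transform of $\varphi$ is
$$\widehat\varphi(\xi)=h\,\widehat\phi(h\xi_2)\int_{0.65}^{0.75}e^{-i(\xi_1p+\xi_2/(2p))}\,dp .$$
The second derivative of the phase is at least $|\xi_2|$ in modulus. By van der Corput's lemma, the integral is $O(|\xi_2|^{-1/2})$. Since $|\widehat\phi(t)|\le C\min\{1,|t|\}$,
$$|\widehat\varphi(\xi)|^2\le Ch^3\min\{1,h|\xi_2|\}.$$

Let $(e_i)$ be an orthonormal basis of $\mathcal H_K$, so that $\sum\|e_i\|_2^2\le\kappa^2$. Write $e_i$ in the coordinates for $\zeta=0$ and extend it by zero. Plancherel's theorem and dominated convergence give
$$\int_{[0,0.1]^2}\sum_i\langle e_i,\varphi_\zeta\rangle^2\,d\zeta\le Ch^3\int\min\{1,h|\xi_2|\}\sum_i|\widehat e_i(\xi)|^2\,d\xi=o(h^3).$$
Thus some $\zeta$ satisfies $|\langle g,\varphi_\zeta\rangle|\le o(h^{3/2})\|g\|_K$ for all $g\in\mathcal H_K$. Compare this with (5.5). □

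For the upper bounds, substitute $u=(\cos\tau_1,\cos\tau_2)$ and take derivatives in $\tau$. Note that $du\le C\,d\tau$. Let $J_n$ be convolution on the torus with a product $j_n$ of two equal generalized Jackson kernels [4, Chapter 7]. Thus $j_n$ is nonnegative, is even and of degree at most $n$ in each variable, has integral one, and satisfies $\int(1+n|h|)^3j_n(h)\,dh\le C$.

**Lemma 5.6.** *Let $w(\tau)=\partial_v\Psi(\tau,f_\sigma(\tau))$. Then*
$$w\ge\sigma^2/32,\qquad w|\nabla f_\sigma|\le C,\qquad\int|\nabla f_\sigma|\,d\tau\le C. \tag{5.6}$$
*The function $g=J_nf_\sigma$ is an antisymmetric element of $\Pi_n$ with $|g|\le1$ and $\Delta(g)\le Cn^{-2}$. For the Chebyshev kernel of order $s$,*
$$\|g\|_K^2\le Cn^{2s-2}\min\{n,\sigma^{-2}\}.$$

*Proof.* The first two bounds in (5.6) follow from Proposition 1 and $w\nabla f_\sigma=-\nabla_\tau\Psi$. For fixed $x'$ and $v$, the function $\Psi$ is a polynomial of degree at most $m$ in $x$. So $f_\sigma(\cdot,x')$ is constant or takes each value at most $m$ times, and its total variation is at most $2m$. The same holds in $x'$, which gives the third bound.

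Since $\Psi(\tau+h,f_\sigma(\tau+h))=0$, we have $|\Psi(\tau,f_\sigma(\tau+h))|\le C|h|$. Hence
$$\int D(\tau,f_\sigma(\tau+h))\,d\tau\le C|h|\int|f_\sigma(\tau+h)-f_\sigma(\tau)|\,d\tau\le C|h|^2 .$$
Jensen's inequality gives $\Delta(g)\le Cn^{-2}$.

Finally, Parseval's identity and (5.6) give
$$\|g\|_K^2\le Cn^{2s-2}\int|\nabla g|^2d\tau\le Cn^{2s-2}\|\nabla g\|_\infty.$$
The last norm is at most $Cn$ by Bernstein's inequality, and at most $C\sigma^{-2}$ by (5.6). □

The last lemma uses the Fourier method for bounding inverses of radial interpolation matrices, as in Narcowich and Ward [10].

**Lemma 5.7.** *Let $M\in H^1(\mathbb R)$ be supported in an interval $I$, with $\|M'\|_{L^2}\le N\|M\|_{L^2}$. Then $\|\psi'*M\|_{L^2(I)}\ge e^{-\sigma N}\|M\|_{L^2}$.*

*Proof.* By Basset's formula, for $\xi\ne0$,
$$\widehat{\psi'}(\xi)=2\sigma|\xi|\int_0^\infty e^{-\sigma|\xi|\cosh t}\cosh t\,dt\ge2e^{-\sigma|\xi|},$$
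where we used $\cosh t\ge\sinh t$. Plancherel's theorem and Jensen's inequality give $\int_I(\psi'*M)M\ge e^{-\sigma N}\|M\|_{L^2}^2$. Apply the Cauchy–Schwarz inequality. □

### 5.2. Proofs of main results

**Proof of Theorem 4.1, upper bound.** Lemma 5.6 suffices when $n\sigma^3$ is bounded. So assume that $n\sigma^3$ exceeds a large constant.

*(i) Derivative bounds.* For real $r$ and complex $|z|\le\sigma/20$,
$$\frac{\psi'(r+z)}{\psi'(r)}=\Big(1+\frac z{r+i\sigma}\Big)^{-3/2}\Big(1+\frac z{r-i\sigma}\Big)^{-3/2}$$
differs from $1$ by at most $1/4$. Fix a real $\tau$ and let $\xi\in\mathbb C^2$ satisfy $|\xi|\le c\sigma^3$, with $c$ small. Then
$$|\partial_v\Psi(\tau+\xi,f_\sigma(\tau)+z)-w|\le w/4+C|\xi|/\sigma\le w/2 .$$
Thus $z\mapsto z-\Psi(\tau+\xi,f_\sigma(\tau)+z)/w$ is a $\frac12$-contraction on $|z|\le\sigma/20$. It moves $0$ by at most $C|\xi|/w\le\sigma/40$, so it preserves this disc. Its fixed point is holomorphic in $\xi$ and equals $f_\sigma(\tau+\xi)-f_\sigma(\tau)$ for real $\xi$.

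We have $\Psi(\tau+\xi,f_\sigma(\tau))=-w\,\xi\cdot\nabla f_\sigma+O(|\xi|^2)$. So the fixed point is at most $C\Omega(\tau)$ in modulus, where
$$\Omega=\sigma^3\big(|\nabla f_\sigma|+\sigma^3/w\big).$$
By Cauchy's estimates, every derivative of $f_\sigma$ of order $k\ge1$ is bounded by $(Ck/\sigma^3)^k\Omega$. By (5.6), $\Omega\le C\sigma$, $w\Omega\le C\sigma^3$ and $\int\Omega\,d\tau\le C\sigma^3$. In particular $\int w\Omega^2d\tau\le C\sigma^6$.

*(ii) Weighted approximation.* For real $r$ and $z$,
$$\psi'(r+z)\le(1+|z|/\sigma)^3\psi'(r). \tag{5.7}$$
Together with (5.6), this gives
$$w(\tau+h)\le(1+C|h|/\sigma^3)^3w(\tau)+C|h|/\sigma\le C(1+n|h|)^3w(\tau).$$
Let $\|\cdot\|_*$ be the norm of either $L^\infty$ or $L^2(w\,d\tau)$. Translation by $h$ has norm at most $C(1+n|h|)^{3/2}$ in both spaces. Minkowski's inequality then gives
$$\|(\mathrm{Id}-J_n)g\|_*\le Cn^{-1}\max_i\|\partial_ig\|_*.$$
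Since $J_n$ commutes with derivatives, step (i) yields
$$\|(\mathrm{Id}-J_n)^kf_\sigma\|_*\le\Big(\frac{C_1k}{n\sigma^3}\Big)^k\|\Omega\|_* .$$

Take $k=\lfloor n\sigma^3/(eC_1)\rfloor\ge1$ and $p=f_\sigma-(\mathrm{Id}-J_n)^kf_\sigma$. This is an antisymmetric element of $\Pi_n$, and $|p-f_\sigma|\le C\sigma$. By (5.7),
$$\Delta(p)\le C\int w\,(p-f_\sigma)^2d\tau\le C\sigma^6e^{-2k}\le Cn^{-2}e^{-cn\sigma^3}.\qquad\square$$

**Proof of Theorem 4.1, lower bound.** We place a small oscillating density in a gap of the label distribution. We then show that polynomials cannot follow all the resulting changes of the target.

*(i) The distributions.* Since $E_n$ is nonincreasing in $n$, we may assume that $n$ is large. Then $\epsilon=\max\{\sigma^2,1/n\}$ is as small as we need. Put
$$k=\lceil Bn\epsilon\rceil\ge B,\qquad\Gamma=e^{-200\pi\sigma k},\qquad\alpha=c_1\Gamma ,$$
where $B$ is large and $c_1\le0.01$ is small. Until they are chosen in step (iv), no constant depends on $B$ or $c_1$.

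Let $I=[0.74,0.76]$. For $0\le j\le4k$ define
$$M_j(y)=\frac\alpha k\sin\big(50\pi j(y-0.74)\big)\mathbf 1_I(y),$$
$$\rho_j(dy\mid x)=(1-\epsilon)\Big(\frac{1-x}2\delta_0+\frac{1+x}2\delta_1\Big)+\epsilon\big(10+M_j'(y)\big)\mathbf 1_{[0.7,0.8]}(y)\,dy .$$
These distributions belong to $\mathcal P$. Denote the corresponding objects by $\Psi_j,D_j,\Delta_j$, and the targets by $f^{(j)}$. Take any $p_j\in\Pi_n$ and put $\eta=\max_j\Delta_j(p_j)$. It suffices to prove $\eta\ge cn^{-2}e^{-Cn\sigma^3}$, and we may assume $\eta\le n^{-2}$.

*(ii) Linearization.* Fix $x'\in[-\frac34,-\frac12]$ and omit it from the notation. Put $\omega=(1-\epsilon)(1-x')/2\ge\frac12$. Under $\rho_0$, the law $\nu_u$ has density $10\epsilon\omega$ on $[0.7,0.8]$. Its remaining mass lies in $[-1,0.3]\cup\{1\}$. Hence for $v\in I^+=[0.72,0.78]$ and all $x$,
$$\Psi_0=1-\tfrac12(1+x)(1-x')+O(\epsilon),\qquad\partial_v\Psi_0\asymp\epsilon,\qquad|\partial_v^2\Psi_0|\le C\epsilon .$$
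As $\Psi_0$ is affine in $x$, also $\partial_x\Psi_0=-\frac12(1-x')+O(\epsilon)$. So for each $v\in I$ there is a unique $x(v)\in[0.1,0.4]$ with $f^{(0)}(x(v))=v$. It satisfies $dx/dv\asymp\epsilon$.

Write $\Psi_j=\Psi_0+\epsilon W_j$. The perturbation of $\nu_u$ is $\epsilon$ times a sum of two convolutions: $M_j'$ with a probability measure, and the reflection of $M_j'$ with another. Since $\int\psi'=2$, integration by parts gives $|W_j|\le C\alpha/k$, and also $|\partial_vW_j|\le C\alpha$. Separating the atom of $y'$ at $0$, we get
$$W_j(x,v)=\omega\,(\psi'*M_j)(v)+U_j(v)+x\,\widetilde U_j(v).$$
Here $U_j$ and $\widetilde U_j$ are convolutions of $\psi$ with measures on $[-1,0.3]$ of total variation at most $C$.

For $v\in I$ put $d_j(v)=f^{(j)}(x(v))-v$. The bounds on $W_j$ and $\partial_v\Psi_0$ give $|d_j|\le C\alpha/k\le0.01$. Expanding $\Psi_j(x(v),v+d_j)=0$ gives
$$\omega\,\psi'*M_j=-w_0d_j-U_j-x(v)\widetilde U_j+O(\alpha^2/k)\quad\text{on }I, \tag{5.8}$$
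where $w_0(v)=\partial_v\Psi_0(x(v),v)/\epsilon\asymp1$.

*(iii) A space of dimension at most $3k$.* The function $\psi(z)=(1+\sigma^2/z^2)^{-1/2}$ is holomorphic and bounded by $1$ for $|\arg z|<\pi/4$. So $U_j$ and $\widetilde U_j$ are holomorphic and bounded by $C$ on $|v-0.75|\le0.1$. On $I$ they are therefore within $C2^{-k}$ of polynomials in $v$ of degree less than $k$.

Next let $P_j(\tau)=\sin\tau_1\sin\tau_2\,p_j(\cos\tau_1,\cos\tau_2)$. This is a trigonometric polynomial of degree at most $n+1$ in each variable. Since $D_j(u,v)\ge c(|v|-2)_+$,
$$\int(|P_j|-2)_+\,d\tau\le C\eta\le Cn^{-2}.$$
By Bernstein's inequality, $|P_j|\ge\frac12\|P_j\|_\infty$ on some square of side $c/n$. Hence $\|P_j\|_\infty\le C$.

The arc $\tau_1(v)=\arccos x(v)$ has length at most $C\epsilon$. By Bernstein's inequality again, $P_j$ differs on this arc from a Taylor polynomial in $\tau_1$ of degree less than $k$ by at most
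$$C(Cn\epsilon)^k/k!\le C2^{-k},$$
provided $B$ is large. Both sines are bounded below on the arc.

Let $\mathcal V\subset L^2(I)$ be spanned by
$$v^i,\qquad x(v)v^i,\qquad w_0(v)\,\tau_1(v)^i/\sin\tau_1(v)\qquad(0\le i<k).$$
This space does not depend on $j$. Put $e_j(v)=(p_j-f^{(j)})(x(v))$. Then $|e_j|\le C$ and $d_j=(p_j-p_0)(x(v))-e_j+e_0$. By (5.8), with norms in $L^2(I)$,
$$\operatorname{dist}(\psi'*M_j,\mathcal V)\le C\big(\|e_j\|+\|e_0\|+2^{-k}+\alpha^2/k\big). \tag{5.9}$$

*(iv) Counting dimensions.* The functions $M_1,\dots,M_{4k}$ are orthogonal, each with norm $\alpha/(10k)$. On their span, Lemma 5.7 gives $\|\psi'*M\|\ge\Gamma\|M\|$. The $M$ in this span with $\psi'*M\perp\mathcal V$ form a subspace of dimension at least $k$. So the map sending $M$ to the component of $\psi'*M$ orthogonal to $\mathcal V$ has squared Hilbert–Schmidt norm at least $k\Gamma^2$. That is,
$$\Big(\frac1{4k}\sum_{j=1}^{4k}\operatorname{dist}(\psi'*M_j,\mathcal V)^2\Big)^{1/2}\ge\frac{\alpha\Gamma}{20k}=\frac{c_1\Gamma^2}{20k}.$$

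Choose $c_1$ so that the term $C\alpha^2/k$ in (5.9) is at most a quarter of this bound. For $\sigma\le1/(800\pi)$ we have $\Gamma^2\ge e^{-k/2}$. So for large $B$, the term $C2^{-k}$ is also at most a quarter of it. We conclude that
$$\|e_0\|^2+\frac1{4k}\sum_{j=1}^{4k}\|e_j\|^2\ge c\,\Gamma^4/k^2. \tag{5.10}$$

For small $c_1$ we have $\partial_v\Psi_j\ge c\epsilon$ on $I^+$. Also $f^{(j)}(x(v))\in[0.73,0.77]$ and $|e_j|\le C$. Convexity gives $D_j(u,p_j(u))\ge c\epsilon e_j^2$ at $u=(x(v),x')$. Since $dx\asymp\epsilon\,dv$,
$$\eta\ge c\epsilon^2\int_{-3/4}^{-1/2}\|e_j\|^2\,dx'\qquad(0\le j\le4k).$$
Integrating (5.10) over $x'$ gives $\eta\ge c\epsilon^2\Gamma^4/k^2$. Finally, $k\le2Bn\epsilon$ and $\sigma k\le2B(n\sigma^3+1)$, which proves the claim. □

**Proof of Theorem 4.2.** *(ii) implies (i).* Since $10a-4<1$, we may assume $b\le1$. Let $\epsilon=(b-10a+4)/5>0$. Take $\theta=1$ and the Chebyshev kernel of order $1+\epsilon$, and put $r=\sigma^{-b}T^{-a}$.

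The choice $\mu=1$ is admissible and gives $R_K\le1+\kappa^2$. So we may assume that $r\le1$ and that $T$ is large. Choose
$$n=\lceil r^{-1/2}\rceil\le2T^{1/4},\qquad\mu=(\log T)^2/(Tr).$$
Then $\lambda\le\mu\le1$ and $\gamma_T=r/(\log T)^2$, so this tuning is admissible. Lemmas 5.3 and 5.6 give
$$\mathbb E\Delta(f_{T+1})\le Cr+C\mu n^{2\epsilon}\min\{n,\sigma^{-2}\}\le Cr\Big(1+\frac{T^{\epsilon/2}(\log T)^2}{\max\{Tr^{5/2},\,Tr^2\sigma^2\}}\Big).$$
If $\sigma\le T^{-1/10}$, then $Tr^{5/2}\ge T^{5\epsilon/4}$. Otherwise $Tr^2\sigma^2\ge T^\epsilon$. In both cases the error is at most $Cr$.

*(i) implies (ii).* For each $T$ and $\sigma$, choose an admissible tuning whose worst-case error is at most $r_T=2C\sigma^{-b}T^{-a}$.

First fix $\sigma$, take $\rho=\rho_*$ and let $T\to\infty$. By (3.2), $f_\sigma$ lies in the $L^1$ closure of $\mathcal H_K$. By Proposition 1(ii), $\chi$ is not orthogonal to $\mathcal H_K$. Lemma 5.4 therefore applies, and the chosen tunings satisfy
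$$\gamma_T\le Cr_T,\qquad1/\mu\le T\gamma_T\le CTr_T\qquad(T\ge T_0). \tag{5.11}$$

Suppose $b<0$. Take $T=T_0$ and let $\sigma\to0$. Then $r_T\to0$, so $\|f_{T+1}\|_\infty\to0$ uniformly over samples, by (3.1) and (5.11). This contradicts $\Delta(0)\ge c$ for $\rho_*$. Hence $b\ge0$.

Now fix a small $\sigma$ and take $\rho$ from Lemma 5.5. Let $g_T=\mathbb Ef_{T+1}\in\mathcal H_K$, computed with the tuning chosen for $T$. By convexity, $\Delta(g_T)\le r_T$. Let $T=2^iT_0$ with $i\ge1$, and let $\mu$ belong to the tuning for $T$. The inequality $F(f^\mu)\le F(g_{T/2})$ and (5.11) give
$$\|f^\mu\|_K^2\le\|g_{T/2}\|_K^2+2r_{T/2}/\mu\le\|g_{T/2}\|_K^2+CTr_T^2 .$$
Lemma 5.1 and (5.11) give $\|g_T-f^\mu\|_K\le C\sqrt T\,r_T$. Therefore
$$\|g_T\|_K\le\|g_{T/2}\|_K+C\sqrt T\,r_T .$$
Also $\|g_{T_0}\|_K\le Cr_{T_0}$ by (3.1) and (5.11). Since $a<1/2$, summing the geometric series gives $\|g_T\|_K\le C\sqrt T\,r_T$.

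Take the first $T=2^iT_0$ with $r_T\le c_0\sigma^4$. Then $T\le C\sigma^{-(4+b)/a}$, and Lemma 5.5 gives
$$\Lambda(\sigma)\le C\sigma^{5-(4+b)/(2a)} .$$
The left side tends to infinity as $\sigma\to0$. So the exponent is negative, which means $b>10a-4$. □

**Proof of Theorem 4.3.** Put $L=\log(1/q)$. For the upper bound, take $n=\lceil\log T/(4L)\rceil$ and the polynomial $p$ of Theorem 4.1. Then $\|p\|_K^2\le Cq^{-n}\le CT^{1/4}$. The tuning $\theta=1$, $\mu=T^{-1/2}$ is admissible, and Lemma 5.3 gives
$$R_K(T,\sigma)\le Cn^{-2}e^{-cn\sigma^3}+CT^{-1/4}.$$
This is the required bound after decreasing $c$.

For the lower bound, let $\|g\|_K\le T^A$ and let $g_n\in\Pi_n$ be its truncated Jacobi expansion. The Cauchy–Schwarz inequality and the polynomial growth of $\|Q_n\|_\infty$ give $\|g-g_n\|_\infty\le CT^Ae^{-nL/4}$. By Theorem 4.1, some $\rho\in\mathcal P$ satisfies
$$\Delta(g)\ge cn^{-2}e^{-C_2n\sigma^3}-CT^Ae^{-nL/4}$$
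for all such $g$. Choose $\sigma_1\le\sigma_0$ with $C_2\sigma_1^3\le L/8$. Take $n=\lceil B\log T\rceil$ with $B$ large. Then the second term is at most half of the first, which gives the bound for every $A$.

By (3.1), every admissible run satisfies $\|f_{T+1}\|_K\le\kappa T$. So the same lower bound holds for $R_K$. □

**Proof of Corollary 1.** For the Chebyshev kernel of order $s$, Lemma 5.6 with $n=\lceil\mu^{-1/(2s+1)}\rceil$ gives $F(f^\mu)\le C\mu^{2/(2s+1)}$. Taking $s$ close to $1$ covers every $\beta<2/3$.

Conversely, suppose $F(f^\mu)\le C\mu^\beta$ uniformly. For small $\sigma$, take $\rho$ from Lemma 5.5 and choose $\mu$ with $C\mu^\beta=c_0\sigma^4$. Then
$$\Lambda(\sigma)^2\sigma^{-2}\le\|f^\mu\|_K^2\le2c_0\sigma^4/\mu\le C\sigma^{4-4/\beta}.$$
Letting $\sigma\to0$ gives $\beta<2/3$. □

## References

[1] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory*, **39** (1993), 930–945.

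[2] M. Boissier, S. Lyu, Y. Ying and D. X. Zhou, Fast convergence of online pairwise learning algorithms, in *Proc. AISTATS*, (2016), 204–212.

[3] X. M. Chen and Y. W. Lei, Refined bounds for online pairwise learning algorithms, *Neurocomputing*, **275** (2018), 2656–2665.

[4] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[5] Z. C. Guo, Y. Ying and D. X. Zhou, Online regularized learning with pairwise loss functions, *Adv. Comput. Math.*, **43** (2017), 127–150.

[6] P. Kar, B. K. Sriperumbudur, P. Jain and H. C. Karnick, On the generalization ability of online learning algorithms for pairwise loss functions, in *Proc. ICML*, (2013).

[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[8] G. Lei and L. Shi, Pairwise ranking with Gaussian kernels, arXiv:2304.03185.

[9] J. H. Lin, Y. W. Lei, B. Zhang and D. X. Zhou, Online pairwise learning algorithms with convex loss functions, *Inform. Sci.*, **406–407** (2017), 57–70.

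[10] F. J. Narcowich and J. D. Ward, Norms of inverses and condition numbers for matrices associated with scattered data, *J. Approx. Theory*, **64** (1991), 69–94.

[11] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, in *Proc. ICML*, (2013).

[12] S. Smale and D. X. Zhou, Estimating the approximation error in learning theory, *Anal. Appl.*, **1** (2003).

[13] G. Szegő, *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.

[14] R. Thérézien, S. Clémençon, F. Girard and H. El-Abdouni, On pairwise quantile regression: statistical guarantees and applications, arXiv:2607.04431.

[15] C. Wang and T. Hu, Online regularized pairwise learning with least squares loss, *Anal. Appl.*, **18** (2020), 49–78.

[16] S. Wang, Z. Chen and B. Sheng, Convergence of online pairwise regression learning with quadratic loss, *Commun. Pure Appl. Anal.*, **19** (2020), 4023–4054.

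[17] Y. Wang, R. Khardon, D. Pechyony and R. Jones, Generalization bounds for online learning algorithms with pairwise loss functions, in *Proc. COLT*, (2012), 13.1–13.22.

[18] L. Wu and J. Long, A spectral-based analysis of the separation between two-layer neural networks and linear methods, *J. Mach. Learn. Res.*, **23** (2022); arXiv:2108.04964.

[19] Y. Ying and D. X. Zhou, Online pairwise learning algorithms, *Neural Comput.*, **28** (2016), 743–777.
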